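# Exact Tables Can Be Private: How Large a Genome Study Must Be to Release Its Allele Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genome studies publish exact allele counts for single SNPs and for groups of SNPs. We ask how many participants are needed before these strongly dependent counts hide each of them. Fix any collection of tables, each on at most $k$ SNPs, with $d$ distinct counts in total. Assume that, given some hidden variable, all alleles are independent and take each value with probability at least $\rho$. This holds for arbitrary data after random bit flips. It also holds, with no added noise, for Markov-chain haplotypes whose probabilities are bounded away from 0 and 1. We prove that for $\varepsilon\le1$ the exact tables hide every possible participant, in the sense of $(\varepsilon,\delta)$-differential privacy, once there are $O_{k,\rho}(d\log(2/\delta)/\varepsilon^2)$ other records. This order is necessary for independent samples from every population of full support, provided $\varepsilon\le1/2$ and $\delta\le\varepsilon^2/100$. For pairwise frequencies under the same Markov model, we also determine an asymptotically optimal identification test and its power, a problem left open by Zhou et al.

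## 1 Introduction

Homer et al. [14] showed that published allele frequencies can reveal whether a person took part in a study. Wang et al. [22] showed that statistics of SNP pairs reveal much more. Zhou et al. [23] then proposed sorting aggregate data into a Green zone that may be released, a Red zone that may not, and an undecided Yellow zone.

**Exact data releases.** Zhou et al. regard differential privacy as the ideal standard for the Green zone, and they suggest that a very large study should meet it through aggregation alone. They do not say how large. Against identification, their rule is to release the data when two particular tests are weak. They conjecture that an optimal test for pairwise frequencies is very hard to design.

The obstacle is dependence. A haplotype on $L$ SNPs carries at most $L$ random bits, yet it enters about $L^2/2$ pairwise counts. All the tables share this randomness, so composition theorems do not apply. A normal approximation is also insufficient, because the adversary sees exact integers and can use their arithmetic relations, as the attack in [22] does.

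**Our work.** We show that, if every allele carries a fixed amount of independent randomness, the safe sample size for tables of bounded order is linear in the number $d$ of released counts. The guarantee covers every victim and every attack. For comparison, the general theorem on privacy amplification by shuffling [12] applies to the same bit flips only when the sample size is exponential in $L$.

**Contributions.**

- *When to release.* Suppose that, given a hidden variable, the alleles are independent with probabilities in $[\rho,1-\rho]$. For $\varepsilon\le1$, any prespecified tables of order at most $k$ are $(\varepsilon,\delta)$-private when there are $(C/\rho)^k\ln(1/\rho)\,d\ln(2/\delta)/\varepsilon^2$ other records (Theorem 1). This covers the unperturbed Markov model of [23] when its probabilities are bounded away from 0 and 1.
- *When not to release.* For independent samples from any population of full support, at least $d\ln(1/\delta)/(24\varepsilon^2)$ records are necessary when $\varepsilon\le1/2$ and $\delta\le\varepsilon^2/100$ (Theorem 2).
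- *The optimal test.* Consider pairwise frequencies of $N$ haplotypes from that Markov model, and a victim drawn from the same population. If $L\to\infty$ and $d/N\to\mu^2$, the best power at false positive rate $\alpha$ tends to $\Phi(\mu-z_\alpha)$, and an explicit linear score attains it (Theorem 3).

## 2 Backgrounds and Assumptions

### 2.1 Aggregate Data

A record is a haplotype $x\in\{0,1\}^L$. For a set $S$ of SNPs, let $x_S=\prod_{j\in S}x_j$. A *release* is a family $\mathcal K$ of sets of at most $k$ SNPs that is closed under taking subsets and is fixed before the data are seen. Let $d\ge1$ be the number of its nonempty members. For records $X_1,\dots,X_N$, put
$$f(x)=(x_S)_{\emptyset\ne S\in\mathcal K}\in\mathbb Z^d,\qquad G_N=\sum_{i=1}^N f(X_i).$$
Given $N$, knowing $G_N$ is equivalent to knowing the full contingency table of every $S\in\mathcal K$. Single allele counts have $d=L$, and all pairwise counts have $d=L(L+1)/2$. Statistics computed from the tables, such as r-squares, inherit their privacy guarantees.

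**Definition 1.** Let $0<\rho\le1/2$. A random binary array is *$\rho$-noisy* if there is a hidden variable $W$ given which its entries are independent and each equals 1 with probability in $[\rho,1-\rho]$.

For example, $W$ may be an arbitrary haplotype matrix, with any linkage disequilibrium or kinship, whose entries are then flipped independently with probability $\rho$.

### 2.2 Threats

We study identification in two forms. In Case 1 the adversary chooses the victim's record, and $X_1,\dots,X_N$ are the other records.

**Definition 2.** The records $X_1,\dots,X_N$ give *$(\varepsilon,\delta)$-cover* for $\mathcal K$ if, for all $x,x'\in\{0,1\}^L$ and all $E\subseteq\mathbb Z^d$,
$$\Pr[G_N+f(x)\in E]\le e^\varepsilon\Pr[G_N+f(x')\in E]+\delta .$$

This is the inequality of differential privacy, with the randomness supplied by the other records, as in [4, 6]. In Case 2 the victim is drawn from the population, and the adversary tests whether the victim belongs to the study.

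### 2.3 Adversary Model

The adversary has unlimited computing power and knows the distribution of the data. In Theorem 1 the adversary may also know $W$. Records that the adversary knows exactly can be subtracted from the tables, so they do not count toward $N$.

## 3 Case 1: Identification Threat to an Arbitrary Participant

### 3.1 The Problem

Replacing the victim shifts the tables by $f(x)-f(x')$. We must show that the distribution of $G_N$ on $\mathbb Z^d$ barely changes under this shift, although $N$ is only proportional to the dimension $d$. The shift must be hidden even when $x$ resembles nobody in the population.

### 3.2 When to Release

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$ and $0<\delta<1$, and let the array $(X_1,\dots,X_N)$ be $\rho$-noisy. If*
$$N\ \ge\ \Big(\frac C\rho\Big)^k\ln\frac1\rho\cdot\frac{d\,\ln(2/\delta)}{\varepsilon^2},\tag{1}$$
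*then these records give $(\varepsilon,\delta)$-cover for $\mathcal K$, even conditionally on $W$.*

**Corollary 1.** *Take an arbitrary database of $N+1$ records, flip each bit independently with probability $\rho$, and publish the exact tables of the result. Under the conditions of Theorem 1 on $N,\varepsilon,\delta$, this mechanism is $(\varepsilon,\delta)$-differentially private with respect to replacing one record.*

The corollary follows by applying Theorem 1 to the $N$ common records and averaging over the flips of the remaining one. The published tables are mutually consistent because they come from an actual matrix. For $\rho<1/2$, the sum $\sum_i\prod_{j\in S}\frac{X_{ij}-\rho}{1-2\rho}$ is computable from them. It estimates the original count without bias and with variance at most $(N+1)(1-2\rho)^{-2k}$.

The proof of Theorem 1, in Appendices B and C, has four steps.

1. We attach random labels to the alleles and give the adversary the larger, labeled tables. An entropy estimate shows that these still say little about one random record.
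2. The labeled tables have a large symmetry group. It turns the average bound into a bound on every alteration of a record inside a sparse random set of SNPs.
3. Since $f$ has degree at most $k$, the shift caused by an arbitrary record is a signed sum of such sparse alterations. The number of terms depends only on $k$ and $\rho$.
4. Hence a group of $O_{k,\rho}(d)$ records hides the shift with constant probability. Many groups together produce binomial noise in the direction of the shift.

### 3.3 The Effect of Linkage Disequilibrium

Zhou et al. model haplotypes by an inhomogeneous Markov chain on $\{0,1\}$. Call it a *$\tau$-chain* if all its initial and transition probabilities lie in $[\tau,1-\tau]$, where $0<\tau\le 1/2$. Such a chain already contains the randomness we need.

**Proposition 1.** *A $\tau$-chain is $(\tau^2/5)$-noisy.*

Theorem 1 therefore applies to the unperturbed tables of independent haplotypes from a $\tau$-chain. The proof is in Appendix D.

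### 3.4 When Not to Release

Let the records be independent samples from a population in which every haplotype has positive probability. Write $\bar f$ and $\Sigma$ for the mean and covariance of $f(X_1)$. Distinct monomials are linearly independent, so $\Sigma$ is invertible. Define
$$K(x,y)=(f(x)-\bar f)^{\mathsf T}\Sigma^{-1}(f(y)-\bar f),\qquad \kappa(x)=K(x,x),\qquad \kappa^*=\max_x\kappa(x).$$
Since $\mathbb E\,\kappa(X_1)=d$, we have $\kappa^*\ge d$.

**Theorem 2.** *Let $0<\varepsilon\le1/2$ and $0<\delta\le\varepsilon^2/100$. If $N$ independent samples from a population of full support give $(\varepsilon,\delta)$-cover for $\mathcal K$, then*
$$N\ \ge\ \frac{\kappa^*\ln(1/\delta)}{24\,\varepsilon^2}\ \ge\ \frac{d\,\ln(1/\delta)}{24\,\varepsilon^2}.$$

The proof is in Appendix D. A $\rho$-noisy population has full support, so the two theorems combine.

**Corollary 2.** *For independent samples from any $\rho$-noisy population, and $\varepsilon,\delta$ as in Theorem 2, the least $N$ that gives $(\varepsilon,\delta)$-cover for $\mathcal K$ is $\Theta_{k,\rho}\big(d\ln(1/\delta)/\varepsilon^2\big)$.*

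The power of $\rho$ in (1) cannot be lowered either. For independent SNPs with allele frequency $\rho$, the products $\prod_{j\in S}(x_j-\rho)/\sqrt{\rho(1-\rho)}$ are orthonormal. Hence $\kappa(1,\dots,1)=\sum_{\emptyset\neq S\in\mathcal K}((1-\rho)/\rho)^{|S|}$.

## 4 Case 2: Identification Threat to a Typical Participant

### 4.1 The Problem

Let $X_1,\dots,X_N$ be independent haplotypes from a $\tau$-chain. We release all single counts, and the pairwise counts of all SNPs fewer than $w$ positions apart, where $1\le w\le L$. The choice $w=L$ releases every pair. Here
$$d=\sum_{j\le L}\min(j,w)\in[Lw/2,\,Lw].$$
The adversary sees $G_N$ and a haplotype $x$. Under the hypothesis *in*, $x=X_1$. Under *out*, $x$ is an independent sample from the chain.

### 4.2 The Optimal Test

Consider the score
$$\Lambda=(f(x)-\bar f)^{\mathsf T}\Sigma^{-1}(G_N/N-\bar f).$$
Let $\Phi$ be the standard normal distribution function, and let $z_\alpha=\Phi^{-1}(1-\alpha)$.

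**Theorem 3.** *Fix $\tau$, $\alpha\in(0,1)$ and $\mu\in(0,\infty)$. In the setting of Section 4.1, let $L\to\infty$ with $d/N\to\mu^2$; the chain and $w$ may vary with $L$. The largest power of any test with false positive rate at most $\alpha$ tends to $\Phi(\mu-z_\alpha)$. The test $\Lambda>\mu z_\alpha$ has limiting false positive rate $\alpha$ and attains this power.*

So in the limit the arithmetic of the exact counts gives the adversary nothing beyond $\Lambda$. Linkage disequilibrium changes the best test through $\Sigma$, but it does not change the limiting power. The proof, in Appendix E, shows that $\Lambda$ accounts for all the mutual information between a participant and the tables.

## 5 Related Work

**Identification.** Sankararaman et al. [19] obtained the Gaussian power curve for single frequencies of independent SNPs. Azize and Basu [1] derived the covariance-corrected score, of which $\Lambda$ is an instance, and its optimality for means of independent coordinates. Murakonda et al. [18] found the same curve for the parameters of a Bayesian network. They use a plug-in likelihood ratio and approximate its distribution by a Gaussian with the same two moments. The formula in Theorem 3 is the one these works suggest. The new part is the proof that no test does better on exact, dependent counts. Theorem 2 is an elementary tracing argument in the spirit of [11, 14].

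**Privacy without added noise.** The idea of relying on the randomness of the data appears in [4, 6, 9], with results for statistics such as sums and histograms. Local limit theorems for exact high-dimensional counts exist [16], but they need a sample size that is a higher power of the dimension. We know of no earlier worst-case guarantee for general overlapping tables of order $k\ge2$ at a sample size near $d$.

**Amplification.** For $k=1$ the flipped columns are independent, so one-bit results [7] can be composed. For overlapping tables one can invoke amplification by shuffling [2, 12], but the theorem of [12] requires $N\gtrsim((1-\rho)/\rho)^L$. Estimating tables from flipped bits is standard; see [21]. Barak et al. [3] obtain consistent private tables through a linear program with $2^L$ variables. Sheffet [20] protects a second-moment matrix by adding continuous Gaussian records.

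**Techniques.** We borrow the splitting of a uniform component from a randomizer [2], the extraction of a Bernoulli part [17], binomial noise [10], monotone entropy increments [15], the level-set method [13] and decoupling [8]. The interpolation in Step 3 resembles the random self-reduction of low-degree polynomials [5].

## 6 Conclusion

For independent samples from a $\rho$-noisy population, with $k$ and $\rho$ fixed, the Green and Red zones for identification are separated by only a constant factor in $N$.

**Table 1.** Main results.

| Victim | Assumptions | Result |
|---|---|---|
| Arbitrary | $\rho$-noisy records, $\varepsilon\le1$ | Cover holds under (1) |
| Arbitrary | Independent samples, full support, $\varepsilon\le\frac12$, $\delta\le\frac{\varepsilon^2}{100}$ | Cover fails if $N<\frac{d\ln(1/\delta)}{24\varepsilon^2}$ |
| Typical | $\tau$-chain, pairs in a window, $L\to\infty$, $d/N\to\mu^2$ | Best power tends to $\Phi(\mu-z_\alpha)$ |

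Our constant $C$ is far too large to serve as a numerical release rule, and Theorem 3 is asymptotic. We do not know whether the factor $\ln(1/\rho)$ in (1) is needed. Tables selected after looking at the data are covered only if $\mathcal K$ contains all the candidates and the selection uses only their counts.

## References

1. A. Azize, D. Basu. Some targets are harder to identify than others: quantifying the target-dependent membership leakage. AISTATS 2025. arXiv:2402.10065.
2. B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO 2019.
3. B. Barak, K. Chaudhuri, C. Dwork, S. Kale, F. McSherry, K. Talwar. Privacy, accuracy, and consistency too. PODS 2007.
4. R. Bassily, A. Groce, J. Katz, A. Smith. Coupled-worlds privacy. FOCS 2013.
5. D. Beaver, J. Feigenbaum. Hiding instances in multioracle queries. STACS 1990.
6. R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, A. Thakurta. Noiseless database privacy. ASIACRYPT 2011.
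7. A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.
8. K. Costello, T. Tao, V. Vu. Random symmetric matrices are almost surely nonsingular. Duke Math. J. 135, 2006.
9. Y. Duan. Privacy without noise. CIKM 2009.
10. C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves. EUROCRYPT 2006.
11. C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
12. V. Feldman, A. McMillan, K. Talwar. Hiding among the clones. FOCS 2021.
13. G. Halász. Estimates for the concentration function of combinatorial number theory and probability. Period. Math. Hungar. 8, 1977.
14. N. Homer et al. Resolving individuals contributing trace amounts of DNA to highly complex mixtures using high-density SNP genotyping microarrays. PLoS Genet. 4, 2008.
15. V. Kaimanovich, A. Vershik. Random walks on discrete groups: boundary and entropy. Ann. Probab. 11, 1983.
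16. G. Kuperberg, S. Lovett, R. Peled. Probabilistic existence of regular combinatorial structures. Geom. Funct. Anal. 27, 2017.
17. D. McDonald. On local limit theorem for integer-valued random variables. Theory Probab. Appl. 24, 1979.
18. S. K. Murakonda, R. Shokri, G. Theodorakopoulos. Quantifying the privacy risks of learning high-dimensional graphical models. AISTATS 2021. arXiv:1905.12774.
19. S. Sankararaman, G. Obozinski, M. I. Jordan, E. Halperin. Genomic privacy and limits of individual detection in a pool. Nat. Genet. 41, 2009.
20. O. Sheffet. Old techniques in differentially private linear regression. ALT 2019.
21. S. A. Vinterbo. A simple algorithm for estimating distribution parameters from $n$-dimensional randomized binary responses. arXiv:1803.03981.
22. R. Wang, Y. F. Li, X. Wang, H. Tang, X. Zhou. Learning your identity and disease from research papers. CCS 2009.
23. X. Zhou, B. Peng, Y. F. Li, Y. Chen, H. Tang, X. Wang. To release or not to release: evaluating information leaks in aggregate human-genome data. ESORICS 2011.

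## A Notation and Standard Facts

Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ are in nats, and $\mathrm{TV}$ is total variation distance. Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|\theta\|_{\mathbb T}$ be the Euclidean distance from $\theta\in\mathbb T^m$ to 0. The positive constants $c,C$ may change from line to line. They are absolute except in Appendix E. We use three standard facts.

- **(F1)** Let $Y\in\mathbb Z^m$, and suppose $Y-a(Z)$ has covariance $V$ for some function $a$. Then $H(Y\mid Z)\le\frac12\ln\det(2\pi e(V+\mathrm{Id}/12))$. This follows by adding uniform noise on the unit cube and using the Gaussian maximum-entropy bound.
- **(F2)** For $Y\in\mathbb Z^m$, $\max_y\Pr[Y=y]\le\int_{\mathbb T^m}|\mathbb E\,e^{2\pi i\theta\cdot Y}|\,d\theta$.
- **(F3)** $\mathrm{TV}(p,q)^2\le\|\sqrt p-\sqrt q\|_2^2\le\mathrm{KL}(p\|q)$.

## B Proof of Theorem 1

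Condition on $W$ throughout. All bits are then independent, with probabilities in $[\rho,1-\rho]$.

### B.1 The Cost of a Shift

For a finitely supported random integer vector $Y$ with mass function $p$, and an integer vector $v$, define
$$\|v\|_Y=\big\|\sqrt{p(\cdot-v)}-\sqrt p\,\big\|_2 .$$

**Lemma 1.**

*(a) The function $\|\cdot\|_Y$ is even and subadditive, and $\mathrm{TV}(Y,Y+v)\le\|v\|_Y$.*

*(b) If $A$ is an integer matrix and $Z$ is independent of $Y$, then $\|Av\|_{AY+Z}\le\|v\|_Y$.*

*(c) If a permutation $\sigma$ of coordinates preserves the law of $Y$, then $\|\sigma v\|_Y=\|v\|_Y$.*

*(d) If random signs $\chi_B$ satisfy $\mathbb E\chi_B\chi_{B'}=0$ for $B\ne B'$, then $\mathbb E\|\sum_B\chi_Bv_B\|_Y^2\le\frac{\pi^2}4\sum_B\|v_B\|_Y^2$.*

*Proof.* Part (a) follows from the translation invariance of $\ell^2$ and (F3). Part (b) is data processing for Hellinger distance, and (c) is a change of variables.

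For (d), Parseval's identity gives a probability measure $\nu$ on the torus such that $\|v\|_Y^2=\int4\sin^2(\pi\theta\cdot v)\,d\nu$ for all $v$. Let $a_B\in[-\frac12,\frac12]$ represent $\theta\cdot v_B$ modulo 1. Then
$$\mathbb E\sin^2\Big(\pi\sum_B\chi_Ba_B\Big)\le\pi^2\sum_Ba_B^2\le\frac{\pi^2}4\sum_B\sin^2(\pi a_B).$$
Integrating against $\nu$ proves (d). ∎

### B.2 Labeled Tables

A *letter* is a triple (allele, mask, tag) in $\{0,1\}^3$. A *labeled record* $z$ has one letter per SNP. Let $\tilde f(z)$ be the vector of indicators $\mathbf 1[z|_S=u]$, over all $S\in\mathcal K$ and all words $u$ on $S$. Summing over masks and tags gives an integer linear map $\mathrm{pr}$ with $\mathrm{pr}\,\tilde f(z)=f(x)$, where $x$ is the allele word of $z$.

**Lemma 2.** *Let $n\ge2\cdot7^kd$ be even. Let $z_1,\dots,z_n$ be labeled records whose letters are all independent and take each value with probability at least $\rho/8$. Put $\tilde G=\sum_i\tilde f(z_i)$. Then for some $i$,*
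$$I(z_i;\tilde G)\le Ck^27^k\ln(1/\rho)\,d/n .$$

This is proved in Appendix C.

### B.3 From One Random Record to Every Record

**Lemma 3.** *There is an integer $n\le(C/\rho)^k\ln(1/\rho)\,d$, depending only on $k,\rho,d$, such that the tables $G$ of any $n$ of the records satisfy*
$$\mathrm{TV}\big(G+f(x),\,G+f(x')\big)\le\tfrac12\qquad\text{for all }x,x'.$$

*Proof.* Let $n\ge2\cdot7^kd$ be even.

**Labels.** Put $q=\lceil k/\rho\rceil$, so that $2\rho/3\le k/q\le\rho$. For a bit that equals 1 with probability $p$, generate a letter as follows.

- Draw a *base letter* $(a,0,t)$. Here $t$ is a fair bit and, independently, $\Pr[a=1]=(p-\frac k{2q})/(1-\frac kq)$.
- With probability $k/q$, replace it by a uniform choice among the four *masked letters* $(\cdot,1,\cdot)$.

The allele equals 1 with probability $p$, and each letter has probability at least $\rho/6$. Do this independently for all bits, and take $i$ from Lemma 2. Write $I_0=I(z_i;\tilde G)$, $Y=\tilde G-\tilde f(z_i)$ and $\|\cdot\|=\|\cdot\|_Y$.

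Let $\Gamma$ be the group that applies, at each SNP separately, a permutation of the four masked letters. Each element of $\Gamma$ preserves the law of every labeled record and acts on $\tilde f$ by permuting coordinates. By Lemma 1(c) it preserves $\|\cdot\|$.

**Boxes are small.** Let $b$ be a word of base letters and $R$ a set of SNPs. The *box* $(b,R)$ consists of the labeled records that equal $b$ off $R$ and have masked letters on $R$. Let $\mathrm{diam}(b,R)$ be the maximum of $\|\tilde f(z)-\tilde f(z')\|$ over $z,z'$ in the box.

Take $(b,R)$ to be the base word and the masked set of $z_i$. They are independent, and $R$ contains each SNP independently with probability $k/q$. We claim that
$$\mathbb E\,\mathrm{diam}(b,R)^2\le16I_0 .\tag{2}$$

Fix a box, and let $z,z'$ be independent uniform points of it. The group $\Gamma$ acts transitively on the box. So $\mathbb E\|\tilde f(u)-\tilde f(z')\|$ is the same for every $u$ in the box. The triangle inequality then gives
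$$\mathrm{diam}(b,R)\le2\,\mathbb E\|\tilde f(z)-\tilde f(z')\|.$$

Now average over the box, so that $z$ and $z'$ each have the law of $z_i$. Let $p_z$ be the law of $Y+\tilde f(z)$ for fixed $z$, and let $\bar p$ be the law of $\tilde G$. Then
$$\|\tilde f(z)-\tilde f(z')\|\le\|\sqrt{p_z}-\sqrt{\bar p}\|_2+\|\sqrt{p_{z'}}-\sqrt{\bar p}\|_2 .$$
By (F3), each term on the right has mean square at most $\mathbb E\,\mathrm{KL}(p_z\|\bar p)=I_0$. This proves (2).

**Interpolation.** Color the SNPs independently and uniformly with $q$ colors, independently of $b$. For $A\subseteq[q]$, let $R_A$ be the set of SNPs whose color is in $A$. Let $\mathcal B$ be the family of nonempty sets of at most $k$ colors, so that
$$|\mathcal B|\le(eq/k)^k\le(5/\rho)^k.$$
For each $B\in\mathcal B$, fix a set $B^+\supseteq B$ of exactly $k$ colors. Each $R_{B^+}$ has the law of $R$. By (2) we can therefore fix $b$ and a coloring with
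$$\sum_{B\in\mathcal B}\mathrm{diam}(b,R_{B^+})^2\le16|\mathcal B|I_0 .\tag{3}$$
Let $a$ be the allele word of $b$.

Now take any $x\in\{0,1\}^L$. For $A\subseteq B\in\mathcal B$, define a point of the box $(b,R_{B^+})$ by
$$z^{A,B}_j=\begin{cases}(x_j,1,0)&j\in R_A,\\(a_j,1,0)&j\in R_{B\setminus A},\\(a_j,1,1)&j\in R_{B^+\setminus B},\\ b_j&\text{otherwise,}\end{cases}$$
and put
$$v_B=\sum_{A\subseteq B}(-1)^{|B\setminus A|}\tilde f(z^{A,B}).$$
Pairing terms of opposite sign gives
$$\|v_B\|\le2^{k-1}\mathrm{diam}(b,R_{B^+}).\tag{4}$$

The allele word of $z^{A,B}$ is the word $x^A$ that equals $x$ on $R_A$ and $a$ elsewhere. So $\mathrm{pr}\,v_B$ is the Möbius transform at $B$ of the function $A\mapsto f(x^A)$. Each coordinate of this function depends on at most $k$ colors, so the transform vanishes on sets of more than $k$ colors. Möbius inversion at $A=[q]$ gives
$$\mathrm{pr}\sum_{B\in\mathcal B}v_B=f(x)-f(a).\tag{5}$$

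**Orthogonality.** For a color $r$, let $\sigma_r\in\Gamma$ exchange the letters $(0,1,0)$ and $(1,1,0)$ at every SNP $j$ of color $r$ with $x_j\ne a_j$.

- If $r\in B$, then $\sigma_r$ sends $z^{A,B}$ to $z^{A\triangle\{r\},B}$, so it negates $v_B$.
- If $r\notin B$, then $\sigma_r$ fixes each $z^{A,B}$, so it fixes $v_B$.

Choose independent fair signs $\chi_r$, and apply those $\sigma_r$ with $\chi_r=-1$. This preserves $\|\cdot\|$ and multiplies $v_B$ by $\chi_B=\prod_{r\in B}\chi_r$. Lemma 1(d), (3) and (4) give
$$\Big\|\sum_Bv_B\Big\|^2\le\frac{\pi^2}4\cdot4^{k-1}\cdot16|\mathcal B|I_0\le10\,(20/\rho)^kI_0 .$$

We have $G=\mathrm{pr}\,Y+f(X_i)$ with independent summands. By (5) and Lemma 1(b), $\|f(x)-f(a)\|_G^2$ obeys the same bound. The word $a$ does not depend on $x$, so for all $x,x'$,
$$\|f(x)-f(x')\|_G^2\le40\,(20/\rho)^kI_0\le Ck^2(140/\rho)^k\ln(1/\rho)\,d/n .$$
This is at most $1/4$ for a suitable even $n$ of the stated size. Lemma 1(a) finishes the proof. ∎

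### B.4 Amplification

Fix $x,x'$ and put $v=f(x)-f(x')$. We may assume $v\ne0$. Let $M=\lceil200\,\varepsilon^{-2}\ln(2/\delta)\rceil$. By (1), we can form $M$ disjoint groups of $n$ records. The remaining records add an independent vector, which cannot weaken the guarantee, so we omit them.

Let $p$ be the mass function of one group's tables, and put $u(y)=\min(p(y),p(y+v))$. Lemma 3 gives $\sum_yu(y)\ge\frac12$. For each $y$, place mass $u(y)/2$ on $y$ and on $y+v$. The resulting measure is dominated by $p$.

The tables of group $g$ can therefore be written as $Y_g+\beta_g\xi_gv$. Here $\beta_g\in\{0,1\}$, $\Pr[\beta_g=1]\ge\frac12$, and $\xi_g$ is a fair bit independent of $(Y_g,\beta_g)$. Different groups are independent.

By Hoeffding's inequality, $m=\sum_g\beta_g$ is at least $M/4$ except with probability $e^{-M/8}\le\delta/2$. Condition on values of all $(Y_g,\beta_g)$ with $m\ge M/4$. The total is then a constant plus $Zv$, where $Z\sim\mathrm{Bin}(m,\frac12)$. For $0\le j\le(m+1)(\frac12+\frac\varepsilon5)$,
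$$\frac{\Pr[Z+1=j]}{\Pr[Z=j]}=\frac j{m+1-j}\le\frac{1+2\varepsilon/5}{1-2\varepsilon/5}\le e^\varepsilon .$$
Since $\varepsilon m\ge5$, the value $Z+1$ exceeds this range only if $Z-m/2>\varepsilon m/10$. That event has probability at most $e^{-\varepsilon^2m/50}\le\delta/2$. Adding the two exceptional probabilities proves Theorem 1. ∎

## C Proof of Lemma 2

**Lemma 4.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let the $u_b$ be independent, each the difference of two independent fair bits, and let $\alpha_b\in\mathbb T^m$. Then*
$$\mathbb E\min\Big(1,\Big\|\sum_bu_b\alpha_b\Big\|_{\mathbb T}^2\Big)\ge c_0\min\Big(1,\sum_b\|\alpha_b\|_{\mathbb T}^2\Big).$$

*Proof.* For each coordinate $t$, put $Y_t=\|\sum_bu_b\alpha_{bt}\|_{\mathbb T}^2$ and $s_t=\min(1,\sum_b\|\alpha_{bt}\|_{\mathbb T}^2)$. We have
$$\mathbb E\cos\Big(2\pi\sum_bu_b\alpha_{bt}\Big)=\prod_b\cos^2(\pi\alpha_{bt})\le e^{-4s_t}.$$
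Since $1-\cos2\pi y\le2\pi^2\|y\|_{\mathbb T}^2$, it follows that $\mathbb EY_t\ge s_t/21$. Lifting the $\alpha_{bt}$ to $[-\frac12,\frac12]$, expanding the fourth moment and using $Y_t\le 1$ gives $\mathbb EY_t^2\le s_t^2$.

Put $Y=\sum_tY_t$ and $s=\sum_ts_t$. Then $\mathbb EY\ge s/21$ and $\mathbb EY^2\le s^2$. By the Paley–Zygmund inequality, $\Pr[Y\ge s/42]\ge42^{-2}$. Finally, $s\ge\min(1,\sum_b\|\alpha_b\|_{\mathbb T}^2)$. ∎

A *subcube* of bit strings has a set $R$ of free bits and fixed values elsewhere.

**Lemma 5.** *Let $\mathcal J$ be a family of sets of at most $h$ bits, closed under subsets, with $D\ge1$ nonempty members. Let $z_1,\dots,z_n$ be independent bit strings, with $n\ge D$. Suppose that $z_i$ is a uniform point of a random subcube whose free set satisfies $\Pr[S\subseteq R_i]\ge\gamma>0$ for all $S\in\mathcal J$. Then the vector $Z$ of counts $\sum_i(z_i)_S$, for $\emptyset\ne S\in\mathcal J$, satisfies*
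$$-Ch\big(h+\ln(1/\gamma)\big)D\ \le\ H(Z)-\tfrac D2\ln n\ \le\ D .$$

*Proof.* Each count has variance at most $n/4$. Applying (F1) to each count gives the upper bound. We turn to the lower bound.

**Ordering the bits.** Discard the bits that lie in no member. Then repeatedly delete a bit that lies in the fewest remaining members, together with those members. If $L'$ bits remain, this number is at most $hD/L'$ and at most $(L')^{h-1}$. It is therefore at most
$$(hD)^{1-1/h}\le hn^{1-1/h}.$$

Order the bits in the reverse order of deletion. The *block* of bit $j$ consists of the counts whose last bit is $j$. Its entries are indexed by the sets $T$ of earlier bits with $T\cup\{j\}\in\mathcal J$. Its size $m$ is at most $hn^{1-1/h}$, and the block sizes sum to $D$.

**One block.** Fix $j$, and put $F_i=((z_i)_T)_T\in\{0,1\}^m$. Condition on all the subcubes and all the earlier bits. The block is then a constant plus $\sum_{i:j\in R_i}\xi_iF_i$, with independent fair bits $\xi_i$. Define
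$$Q(\theta)=\frac1n\sum_i\mathbb E\Big[\mathbf 1[j\in R_i]\,\|\theta\cdot F_i\|_{\mathbb T}^2\Big].$$
We use (F2), Jensen's inequality, independence across $i$, and $|\cos\pi y|\le1-4\|y\|_{\mathbb T}^2$. They give
$$H(\text{block}\mid\text{earlier blocks})\ge-\ln\int_{\mathbb T^m}\mathbb E\prod_{i:j\in R_i}|\cos\pi\theta\cdot F_i|\,d\theta\ge-\ln\int_{\mathbb T^m}e^{-4nQ(\theta)}\,d\theta.\tag{6}$$

**The top coefficients.** Let $\theta^{(\ell)}$ be the part of $\theta$ indexed by sets of size $\ell$, for $0\le\ell<h$. Put $\omega=\gamma\,(c_0/(4e))^h$. We claim that if $\theta$ vanishes on all sets of size greater than $\ell$, then
$$Q(\theta)\ge\omega\min\big(1,\|\theta^{(\ell)}\|_{\mathbb T}^2\big).\tag{7}$$

This is immediate for $\ell=0$. For $\ell\ge1$, fix $i$ and its subcube, and write $P(z)=\sum_T\theta_Tz_T$. Color the bits at random with $\ell$ colors. Call $T$ *rainbow* if it has exactly one bit of each color.

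Take independent uniform points $z,z'$ of the subcube. Form the $2^\ell$ hybrids that use either $z$ or $z'$ on each color class. The alternating sum of $P$ over these hybrids is
$$\Delta=\sum_{T\subseteq R_i\text{ rainbow}}\theta_T\prod_{b\in T}(z_b-z'_b).$$
Each hybrid is uniform on the subcube, so $\mathbb E\|\Delta\|_{\mathbb T}^2\le4^\ell\,\mathbb E\|P(z)\|_{\mathbb T}^2$.

The sum $\Delta$ is linear in the differences of each color. Apply Lemma 4 to the first color, with the others fixed. Apply it next to the resulting vector of coefficients and the second color, and continue through all the colors. This gives
$$\mathbb E\|\Delta\|_{\mathbb T}^2\ge c_0^\ell\min(1,Y),\qquad Y=\sum_{T\subseteq R_i\text{ rainbow}}\|\theta_T\|_{\mathbb T}^2 .$$
Put $s=\|\theta^{(\ell)}\|_{\mathbb T}^2$, which we may assume is positive. Since $Y\le s$, we have $\min(1,Y)\ge(Y/s)\min(1,s)$. A set $T$ of size $\ell$ is rainbow with probability $\ell!/\ell^\ell\ge e^{-\ell}$. Independently, $T\cup\{j\}\subseteq R_i$ with probability at least $\gamma$. Multiplying by $\mathbf 1[j\in R_i]$ and averaging proves (7).

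**Level sets.** The function $\sqrt Q$ is even and subadditive. Let $t<\omega/4$, and take two points of $\{Q\le t\}$ that agree on all sets of size greater than $\ell$. Their difference has $Q\le4t<\omega$. By (7), their parts of size $\ell$ are within distance $r=\sqrt{4t/\omega}$.

A ball of radius $r$ in $\mathbb T^a$ has volume at most $e^{\lambda r^2}(\pi/\lambda)^{a/2}$ for every $\lambda>0$. Take $\lambda=n\omega/(2h)$, and apply Fubini's theorem from the largest size down. There are at most $h$ sizes, so
$$\mathrm{vol}\{Q\le t\}\le e^{2nt}\Big(\frac{2\pi h}{n\omega}\Big)^{m/2}.$$
Consequently,
$$\int e^{-4nQ}\,d\theta=\int_0^\infty4ne^{-4nt}\,\mathrm{vol}\{Q\le t\}\,dt\le2\Big(\frac{2\pi h}{n\omega}\Big)^{m/2}+e^{-n\omega}.\tag{8}$$

**Two cases.** Suppose first that $n^{1/(2h)}\ge2h^2/\omega$. Since $\ln n\le2hn^{1/(2h)}$, we get $m\ln n\le n\omega$. So (8) is at most $(18\pi h/(n\omega))^{m/2}$. Summing (6) over the blocks gives
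$$H(Z)\ge\tfrac D2\ln n-\tfrac D2\ln(18\pi h/\omega).$$
Otherwise $\frac12\ln n<h\ln(2h^2/\omega)$, and hence
$$H(Z)\ge0\ge\tfrac D2\ln n-Dh\ln(2h^2/\omega).$$
In both cases the lemma follows from $\ln(1/\omega)\le\ln(1/\gamma)+Ch$. ∎

*Proof of Lemma 2.* View a labeled record as a string of $3L$ bits. Each letter can be generated by choosing it uniformly with probability $\rho$, and from a residual distribution otherwise. The record is thus a uniform point of a random subcube.

Let $\mathcal J$ consist of the sets of bits whose SNPs form a member of $\mathcal K$. Lemma 5 applies with $h=3k$, $\gamma=\rho^k$ and $D\le7^kd$, both to all $n$ records and to the last $n/2$. For a fixed number of records, its counts and the labeled tables determine each other. By independence,
$$\sum_{i\le n/2}I(z_i;\tilde G)\le I(z_1,\dots,z_{n/2};\tilde G)=H(\tilde G)-H\Big(\sum_{i>n/2}\tilde f(z_i)\Big)\le Ck^2\ln(1/\rho)\,D .$$
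Some term on the left is at most $2/n$ times this bound. ∎

## D Proofs of Proposition 1 and Theorem 2

**Proof of Proposition 1.** Put $\rho=\tau^2/5$, and let $P$ be the law of the chain. The matrix that flips a bit with probability $\rho$ has an inverse $J$, with
$$J(y,x)=\frac{1-\rho}{1-2\rho}\ \text{ if }x=y,\qquad J(y,x)=\frac{-\rho}{1-2\rho}\ \text{ otherwise.}$$
Give each pair of words $(x,y)$ the signed weight $P(x)\prod_jJ(y_j,x_j)$. The marginal weights of $y$ sum to 1, and applying independent flips to them returns $P$. It suffices to show that they are nonnegative, because $y$ then serves as $W$.

Since $\sum_yJ(y,x)=1$, the weights obey the forward recursion of a hidden Markov model. We show by induction that every prefix $y_{<j}$ has positive weight, and that the conditional weight $u$ of $x_j=1$ given this prefix lies in $[\tau/2,1-\tau/2]$. This holds for $j=1$.

By symmetry, suppose that $y_j=1$. The weight of the prefix is multiplied by $(u-\rho)/(1-2\rho)>0$. The conditional weights of $x_j=0$ and $x_j=1$ become $-s$ and $1+s$, where
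$$0\le s=\frac{\rho(1-u)}{u-\rho}\le\frac\rho{\tau/2-\rho}\le\frac\tau2 .$$
Let $p_0,p_1\in[\tau,1-\tau]$ be the probabilities of moving to 1 from 0 and from 1. The next value of $u$ is $p_1+s(p_1-p_0)$, which lies in $[\tau/2,1-\tau/2]$. ∎

**Proof of Theorem 2.** Choose $x$ with $\kappa(x)=\kappa^*$, and put $g=K(x,\cdot)$. Then $g$ has mean 0 and variance $\kappa^*$. By Cauchy–Schwarz, $|g|\le\kappa^*$. Choose $x'$ with $g(x')\le0$, so that $\Delta=g(x)-g(x')\ge\kappa^*$.

The sum $U=\sum_ig(X_i)$ is an affine function of $G_N$. Cover therefore implies
$$\Pr[U\ge t-\Delta]\le e^\varepsilon\Pr[U\ge t]+\delta\qquad\text{for all }t.$$
Exchanging $x$ and $x'$ gives the same inequality for $-U$. We may thus assume that $\Pr[U\ge0]\ge\frac12$. Iterating $j$ times yields
$$\tfrac12\le e^{j\varepsilon}\big(\Pr[U\ge j\kappa^*]+\delta/\varepsilon\big).$$

Take $j=\lfloor\varepsilon^{-1}\ln(\varepsilon/(4\delta))\rfloor$. The assumptions on $\varepsilon$ and $\delta$ give $j\varepsilon\ge\frac12\ln(1/\delta)\ge\ln4$. Hence
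$$\Pr[U\ge j\kappa^*]\ge e^{-j\varepsilon}/4\ge e^{-2j\varepsilon}.$$
Bernstein's inequality bounds this probability by $\exp\big(-j^2/(2N/\kappa^*+2j/3)\big)$. Comparing the two bounds gives
$$\frac{2N}{\kappa^*}\ge\frac j{2\varepsilon}-\frac{2j}3\ge\frac j{6\varepsilon}\ge\frac{\ln(1/\delta)}{12\,\varepsilon^2}.\qquad∎$$

## E Proof of Theorem 3

Constants here depend only on $\tau$ and $\mu$. For a haplotype $x$ from the chain, let $\zeta_j=x_j-\mathbb E[x_j\mid x_{<j}]$. Its conditional variance $\sigma_j^2$ lies in $[\tau/2,1/4]$. We use two properties of the chain.

**(M1)** *Every polynomial $g$ of degree at most 2 satisfies $\mathbb Eg^4\le C(\mathbb Eg^2)^2$.*

Write $g-\mathbb Eg=\sum_j\zeta_jg_j(x_{<j})$, where $g_j=\mathbb E[g\mid x_{<j},x_j=1]-\mathbb E[g\mid x_{<j},x_j=0]$. By the Markov property, $g_j$ has smaller degree than $g$. Burkholder's inequality and induction on the degree give
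$$\|g-\mathbb Eg\|_4^2\le C\sum_j\|g_j\|_4^2\le C\sum_j\|g_j\|_2^2\le C\,\mathrm{Var}\,g.$$

**(M2)** *The eigenvalues of $\mathrm{Cov}(x)$ lie in $[c,C]$.*

The lower bound follows from Proposition 1 by conditioning on $W$. The upper bound follows from $|\mathrm{Cov}(x_a,x_b)|\le(1-2\tau)^{|a-b|}$.

### E.1 The Entropy of the Tables

For SNP $j$, put $m_j=\min(j,w)$. Let $F\in\{0,1\}^{m_j}$ consist of the constant 1 and the alleles at the $m_j-1$ preceding SNPs. Let $V_j=\mathbb E[\sigma_j^2FF^{\mathsf T}]$.

**Lemma 6.** *Uniformly for $N/2\le n\le N$,*
$$H(G_n)=\sum_j\tfrac12\ln\det(2\pi e\,nV_j)+o(d).$$

*Proof.* The block of SNP $j$ is $\sum_iX_{ij}F_i$. We show that its entropy given the earlier blocks is $\frac12\ln\det(2\pi e\,nV_j)+o(m_j)$, uniformly in $j$. Drop the index $j$; from now on $\zeta_i,\sigma_i,F_i$ refer to record $i$. Since $n\asymp Lw$, we have
$$m\le Cn/L,\qquad m^2\le Cn,\qquad \ln n\le C\ln L.$$

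Let $\bar F$ be $F$ with its nonconstant coordinates centered, and let $\bar V=\mathbb E[\sigma^2\bar F\bar F^{\mathsf T}]$. By (M2), the eigenvalues of $\bar V$ lie in $[c,C]$. The map $F\mapsto\bar F$ is unit triangular and has squared Frobenius norm at most $2m$. Hence $\det V=\det\bar V$ and $\mathrm{tr}\,V^{-1}\le Cm$. Also $\varphi_i=V^{-1/2}F_i$ satisfies $|\varphi_i|^2\le Cm$ and $\mathbb E[\sigma_i^2\varphi_i\varphi_i^{\mathsf T}]=\mathrm{Id}$.

**Upper bound.** The conditional mean of $x_j$ is affine in $x_{j-1}$. So the block differs from $\sum_i\zeta_iF_i$ by a function of the earlier blocks. This sum has covariance $nV$. By (F1), the conditional entropy is at most $\frac12\ln\det(2\pi e\,nV)+Cm/n$.

**Lower bound.** Let $\mathcal F$ denote the first $j-1$ columns of the data, and put $U=\sum_i\zeta_i\varphi_i$. It suffices to bound $H(U\mid\mathcal F)$ from below. Put $t_i=\varphi_i\cdot U/n$ and $\eta=L^{-1/4}$. Let $\mathcal E$ be the event $\max_i|t_i|\le\eta$.

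The matrix $\sum_i\varphi_i\varphi_i^{\mathsf T}$ has a mean of norm at most $Cn$. Its mean squared Frobenius deviation is at most $Cnm^2\le Cn^2$. Its norm is therefore at most $CnL^{1/4}$, except with probability $O(L^{-1/2})$. Given such an $\mathcal F$, each $t_i$ is a linear combination of the $\zeta$'s whose squared coefficients sum to at most $CL^{-3/4}$. Hoeffding's inequality and a union bound give
$$\Pr[\mathcal E^c]=O(L^{-1/2}).$$

Fix $\mathcal F$ and a value $u$ of $U$ for which $\mathcal E$ holds. Tilt the law of $\zeta_i$ by $e^{t_i\zeta_i}$. Writing $\Pr_t$ for the tilted law, we have
$$\Pr[U=u\mid\mathcal F]=\exp\Big(-\frac{|u|^2}n+\sum_i\ln\mathbb E[e^{t_i\zeta_i}\mid\mathcal F]\Big)\,{\Pr}_t[U=u].$$
A tilt of size at most $\eta$ changes the variance of a bit by a factor between $e^{-\eta}$ and $e^\eta$. So each logarithm is at most $e^\eta\sigma_i^2t_i^2/2$. A bit $\xi$ of variance $s$ satisfies $|\mathbb Ee^{2\pi iy\xi}|\le e^{-s(1-\cos2\pi y)}$. By (F2),
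$${\Pr}_t[U=u]\le\Pi:=\int_{\mathbb T^m}\exp\Big(-e^{-\eta}\sum_i\sigma_i^2(1-\cos2\pi\theta\cdot F_i)\Big)d\theta .$$
It follows that
$$H(U\mid\mathcal F)\ge\mathbb E\Big[\mathbf 1_{\mathcal E}\Big(\frac{|U|^2}n-\frac{e^\eta}2\sum_i\sigma_i^2t_i^2-\ln\Pi\Big)\Big].\tag{9}$$

Since $\mathbb E|U|^2=nm$ and $\mathbb E|U|^4\le Cn^2m^2$, the first term of (9) contributes $m-o(m)$.

For the second term, put $M=\sum_i\sigma_i^2\varphi_i\varphi_i^{\mathsf T}$. Then $\mathbb E[UU^{\mathsf T}\mid\mathcal F]=M$ and $\mathbb EM=n\,\mathrm{Id}$, so
$$\mathbb E\sum_i\sigma_i^2t_i^2=\frac{\mathbb E\,\mathrm{tr}\,M^2}{n^2}\le m+\frac{Cm^2}n .$$
The second term thus contributes at least $-m/2-o(m)$.

For the third term, a volume-preserving change of variables gives
$$\mathbb E\Pi=\int_{[-1/2,1/2]^m}a(\theta)^n\,d\theta,\qquad a(\theta)=\mathbb E\exp\big(-e^{-\eta}\sigma^2(1-\cos2\pi\theta\cdot\bar F)\big).$$
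Put $r=L^{-1/8}$. For $|\theta|\le r$, Taylor expansion and (M1) give
$$a(\theta)\le\exp\big(-(1-o(1))\,2\pi^2\theta^{\mathsf T}\bar V\theta\big).$$
This region contributes at most $e^{o(m)}\det(2\pi nV)^{-1/2}$.

For $|\theta|>r$, write $\theta=(\theta_0,\theta')$, where $\theta_0$ multiplies the constant coordinate. Let $c_1$ be a small constant.

- If $|\theta'|\ge c_1r$, conditioning on the hidden variable of Proposition 1 gives $|\mathbb Ee^{2\pi i\theta\cdot\bar F}|\le e^{-cr^2}$.
- Otherwise $|\theta_0|\ge r/2$, while $\theta\cdot\bar F-\theta_0$ has $L^2$ norm at most $r/4$ by (M2). So $\mathbb E\|\theta\cdot\bar F\|_{\mathbb T}^2\ge r^2/16$.

In both cases $\mathbb E(1-\cos2\pi\theta\cdot\bar F)\ge cr^2$, and so $a(\theta)\le e^{-cr^2}$. This region contributes at most $e^{-cmL^{3/4}}$. That is negligible beside $\det(2\pi nV)^{-1/2}\ge(Cn)^{-m/2}$.

Jensen's inequality, together with $\Pr[\mathcal E^c]\ln n=o(1)$, now gives
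$$-\mathbb E[\mathbf 1_{\mathcal E}\ln\Pi]\ge-\Pr[\mathcal E]\ln\frac{\mathbb E\Pi}{\Pr[\mathcal E]}\ge\tfrac12\ln\det(2\pi nV)-o(m).$$
Adding the three terms of (9) proves the lemma. ∎

The information $I(X_1;G_n)=H(G_n)-H(G_{n-1})$ is nonincreasing in $n$, by data processing. Fix a small $s>0$ and take $n=\lfloor(1-s)N\rfloor$. Lemma 6 gives
$$I(X_1;G_N)\le\frac{H(G_N)-H(G_n)}{N-n}\longrightarrow\frac{\mu^2}{2s}\ln\frac1{1-s}.$$
The left side equals $\mathrm{KL}(P_{\rm in}\|P_{\rm out})$. Letting $s\to0$, we obtain
$$\limsup_{L\to\infty}\mathrm{KL}(P_{\rm in}\|P_{\rm out})\le\mu^2/2 .\tag{10}$$

### E.2 The Distribution of the Score

We first show that $\kappa(x)/d\to1$ in probability. The function $\kappa$ is the sum of the squares of any orthonormal basis of the span of the centered coordinates of $f$.

Fix $j$ and put $\ell=\lceil L^{1/4}\rceil$. Choose the basis so that all but at most $2w\ell$ of its elements do not involve the SNPs $j,\dots,j+\ell-1$. Then $\kappa=\kappa'+\kappa''$, where $\kappa'\ge0$ does not involve these SNPs. By (M1), $\|\kappa'\|_2\le Cd$ and $\|\kappa''\|_2\le Cw\ell$.

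Consider the $j$th Doob martingale difference of $\kappa'$. It vanishes if $j+\ell>L$. Otherwise, changing $x_j$ changes the law of $x_{j+\ell}$ by at most $(1-2\tau)^\ell$, and
$$\mathbb E[\kappa'\mid x_{<j},x_{j+\ell}]\le\tau^{-1}\,\mathbb E[\kappa'\mid x_{<j}].$$
By the Markov property, the difference has $L^2$ norm at most $Cd(1-2\tau)^\ell$. The $j$th difference of $\kappa''$ has norm at most $Cw\ell$. Summing over $j$,
$$\mathrm{Var}\,\kappa\le CL\big(w\ell+d(1-2\tau)^\ell\big)^2=o(d^2).$$
Since $\mathbb E\kappa=d$, the claim follows.

We have $\Lambda=\frac1N\sum_iK(x,X_i)$. Under *out*, given $x$, the terms are independent and identically distributed, with mean 0 and variance $\kappa(x)$. By (M1) their fourth moment is at most $C\kappa(x)^2$. Under *in*, the only change is that the first term equals $\kappa(x)$. The Berry–Esseen theorem gives
$$\Lambda\Rightarrow\mathcal N(0,\mu^2)\ \text{ under out},\qquad \Lambda\Rightarrow\mathcal N(\mu^2,\mu^2)\ \text{ under in}.\tag{11}$$
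This proves the statement about the test $\Lambda>\mu z_\alpha$. Raising its threshold slightly shows that the best power at level $\alpha$ has lower limit at least $\Phi(\mu-z_\alpha)$.

### E.3 Optimality

For $B>0$, let $\lambda_B$ be $\Lambda-\mu^2/2$ truncated to $[-B,B]$, and put $Z_B=\mathbb E_{\rm out}e^{\lambda_B}$. Let $P'$ have density $e^{\lambda_B}/Z_B$ with respect to $P_{\rm out}$. Then
$$\mathrm{KL}(P_{\rm in}\|P')=\mathrm{KL}(P_{\rm in}\|P_{\rm out})-\mathbb E_{\rm in}\lambda_B+\ln Z_B .$$
Let $L\to\infty$ and then $B\to\infty$. By (11), $\mathbb E_{\rm in}\lambda_B\to\mu^2/2$ and $Z_B\to1$. By (10) and Pinsker's inequality, $\mathrm{TV}(P_{\rm in},P')\to0$.

Put $t=e^{\mu z_\alpha-\mu^2/2}$. Any test $\phi\in[0,1]$ with $\mathbb E_{\rm out}\phi\le\alpha$ satisfies
$$\mathbb E_{\rm in}\phi\le t\alpha+\mathbb E_{\rm out}\big(e^{\lambda_B}/Z_B-t\big)_++\mathrm{TV}(P_{\rm in},P').$$
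The right side does not depend on $\phi$. In the same double limit, with $\xi$ standard normal, it tends to
$$t\alpha+\mathbb E\big(e^{\mu\xi-\mu^2/2}-t\big)_+=\Phi(\mu-z_\alpha).$$
This proves Theorem 3. ∎
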